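\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\gA}{\mathcal{A}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{A Simple Proof of the Convergence of Policy in \\ Unregularized Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a simpler proof of the theorems of Lin and Zhang \cite{lin} on the policies generated by unregularized policy mirror descent (PMD). We use one inequality, which says that an iterate cannot be improved in its subproblem by moving some of its probability mass. One choice of the move gives both cases of their main theorem. Another choice gives their finite-step convergence under any constant step size, and also strengthens it: the cocoercivity assumption disappears and the number of steps becomes explicit. Thus PMD reaches an optimal policy in finitely many steps for every mirror map that is continuously differentiable on the simplex.
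\end{abstract}

\section{Introduction}
The convergence of PMD on tabular Markov decision processes has been studied at two levels.
The first concerns the value function. Lan \cite{lan} and Xiao \cite{xiao} proved an $O(1/k)$ rate under constant step sizes, and Xiao obtained a linear rate without regularization under exponential step sizes.
The second concerns the policy. Khodadadian et al.\ \cite{khod} treated the KL divergence, and Li, Zhao and Lan \cite{hpmd} treated PMD with vanishing regularization.
For unregularized PMD with a general mirror map $h$, the main theorem of Lin and Zhang \cite[Theorem 4.3]{lin} has two cases. If $\nabla h$ is bounded, a large enough step lands on an optimal policy. If $h$ has no subgradient on the boundary of the simplex, optimal and suboptimal actions separate at an explicit rate in the dual space. A companion result \cite[Theorem 4.5]{lin} gives finite-step convergence under every constant step size when $\nabla h$ is cocoercive.
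Later, Liu et al.\ \cite{liu} analyzed the Euclidean case through the formula for projection onto the simplex. Li and Wei \cite[Theorem 3.4]{liwei} removed cocoercivity for decomposable Legendre maps $h(p)=\sum_a\psi(p_a)$. For non-decomposable maps, the result of \cite{lin} is still the one quoted in the recent note \cite{liwei2}.

The proofs in \cite{lin,liwei} work with the multipliers of the simplex constraints, and small step sizes require a further argument that follows the iterates over many steps. We avoid both. Our observation is that an action with positive probability, however small, may be given a \emph{fixed} weight $t$ in the optimality condition. For a suboptimal action this produces a term linear in $t$, while the Bregman divergence contributes only $o(t)$, and the difference bounds the value error from below. We prove both theorems of \cite{lin} in full, quoting only the basic theory of discounted MDPs and one textbook property of subgradients.

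\section{Preliminaries}
We write $\Delta(\gA)$ for the probability simplex on a finite set $\gA$, $e_a$ for its vertices, $\supp(p)=\{a: p_a>0\}$, and $\ri$ for the relative interior. Inequalities between vectors are entrywise.

\subsection{Notation of MDP}
We keep the notation of \cite{xiao,lin}, in which values are minimized. An MDP has finite state and action spaces $\gS,\gA$, transition probabilities $P(s'|s,a)$, costs $R_{s,a}\in[0,1]$ and a discount factor $\gamma\in[0,1)$. A policy $\pi\in\Pi:=\Delta(\gA)^{|\gS|}$ determines $P_{s,s'}(\pi)=\sum_a\pi_{s,a}P(s'|s,a)$ and $r_s(\pi)=\sum_a\pi_{s,a}R_{s,a}$, and then
\[
V(\pi)=(I-\gamma P(\pi))^{-1}r(\pi),\qquad
Q_{s,a}(\pi)=R_{s,a}+\gamma\sum_{s'}P(s'|s,a)V_{s'}(\pi).
\]
The matrix $(I-\gamma P(\pi))^{-1}=\sum_{j\ge0}\gamma^jP(\pi)^j$ is nonnegative, and $V_s(\pi)=\langle Q_s(\pi),\pi_s\rangle\in[0,\frac1{1-\gamma}]$.

By Bellman's theorem \cite[Chapter 6]{puterman}, some policy has values $V^*,Q^*$ with $V^*\le V(\pi)$ and $Q^*\le Q(\pi)$ for all $\pi$, and $V_s^*=\min_aQ^*_{s,a}$. Let $\Pi^*=\{\pi:V(\pi)=V^*\}$ and $\gA_s^*=\{a:Q^*_{s,a}=V^*_s\}$. If $\supp(\pi_s)\subseteq\gA_s^*$ for all $s$, then $r(\pi)+\gamma P(\pi)V^*=V^*$, so $\pi\in\Pi^*$.

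\subsection{Policy Mirror Descent}
Let $h$ be a proper convex function that is finite on $\Delta(\gA)$ and continuously differentiable at the points of $\ri(\Delta(\gA))$; in particular these points lie in $\ri(\mathrm{dom}\,h)$. Gradients on the boundary of the simplex, when assumed to exist, may be one-sided. Wherever $\nabla h(p')$ exists, the Bregman divergence is
\[
D(p,p')=h(p)-h(p')-\langle\nabla h(p'),p-p'\rangle\ge0 .
\]
Throughout, the step sizes satisfy $0<\eta_0\le\eta_1\le\cdots$, and PMD means any sequence with
\begin{equation}\label{eq:pmd}
\pi_s^{(k+1)}\in\mathop{\arg\min}_{p\in\Delta(\gA)}\left\{\eta_k\langle Q_s(\pi^{(k)}),p\rangle+D(p,\pi_s^{(k)})\right\},\qquad s\in\gS .
\end{equation}
When the state $s$ is fixed, we abbreviate
\[
p^k=\pi_s^{(k)},\qquad Q^k=Q_s(\pi^{(k)}),\qquad g^k=\nabla h(p^k).
\]

\begin{lemma}\label{lem:move}
Suppose $g^k$ and $g^{k+1}$ exist. For all $u,v\in\Delta(\gA)$ with $\supp(u)\subseteq\supp(p^{k+1})$,
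\begin{align}
\eta_k\langle Q^k,u-v\rangle&\le\langle g^k-g^{k+1},u-v\rangle\label{eq:move}\\
&\le D(v,p^k)-D(v,p^{k+1})+D(u,p^{k+1}).\label{eq:move-D}
\end{align}
\end{lemma}
\begin{proof}
The point $p^{k+1}+\varepsilon(v-u)$ lies in $\Delta(\gA)$ for small $\varepsilon>0$. So the objective in Eq.~\eqref{eq:pmd} has a nonnegative derivative at $p^{k+1}$ in the direction $v-u$, which is Eq.~\eqref{eq:move}. Expanding $D$ shows that the right side of Eq.~\eqref{eq:move-D} exceeds that of Eq.~\eqref{eq:move} by $D(u,p^k)\ge0$.
\end{proof}

The lemma is the classical first-order condition combined with the three-point identity of Chen and Teboulle \cite{chen}. The usual descent lemma \cite[Lemma 6]{xiao} corresponds to $u=p^{k+1}$. Our simplification comes from choosing other points $u$.

\section{Sublinear Convergence of Value Function}
The following bound and the idea of its proof are due to Lan \cite{lan} and Xiao \cite[Theorem 8]{xiao}. It is not used for the main theorem (Theorem~\ref{thm:main}). We include the proof so that Theorem~\ref{thm:any} is also self-contained. Fix $\pi^*\in\Pi^*$ and set
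\[
\delta^k=V(\pi^{(k)})-V^*\ge0,\qquad d_s^k=D(\pi_s^*,\pi_s^{(k)}),\qquad
C=\frac1{(1-\gamma)^2}+\frac{\norm{d^0}_\infty}{\eta_0(1-\gamma)} .
\]

\begin{prop}\label{prop:value}
If $\nabla h$ exists at every iterate, then $\norm{\delta^k}_\infty\le C/(k+1)$ for all $k\ge0$.
\end{prop}
\begin{proof}
Comparing $p^{k+1}$ with $p^k$ in Eq.~\eqref{eq:pmd} gives $\langle Q^k,p^{k+1}\rangle\le V_s(\pi^{(k)})$ at each state, that is, $r(\pi^{(k+1)})\le(I-\gamma P(\pi^{(k+1)}))V(\pi^{(k)})$. Multiplying by the nonnegative inverse gives $\delta^{k+1}\le\delta^k$, and hence $Q^{k+1}\le Q^k$. Thus $\langle Q^k,p^{k+1}\rangle\ge V_s^*+\delta_s^{k+1}$, while $\langle Q^k,\pi_s^*\rangle=V_s^*+\gamma(P(\pi^*)\delta^k)_s$. Now Eq.~\eqref{eq:move-D} with $(u,v)=(p^{k+1},\pi_s^*)$ yields
\[
\delta^{k+1}-\gamma P(\pi^*)\delta^k\le\frac{d^k-d^{k+1}}{\eta_k}\le\frac{d^k}{\eta_k}-\frac{d^{k+1}}{\eta_{k+1}} .
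\]
Summing, $x=\delta^0+\dots+\delta^k$ satisfies $x\le\delta^0+d^0/\eta_0+\gamma P(\pi^*)x$. Therefore $(k+1)\norm{\delta^k}_\infty\le\norm{x}_\infty\le C$.
\end{proof}

\section{Faster Convergence of Policy}
We assume that some state has a suboptimal action, since otherwise every policy is optimal.

\begin{defn}[\cite{khod}]
The advantage gap is $\Delta=\min\{Q^*_{s,a}-V^*_s: s\in\gS,\ a\notin\gA_s^*\}>0$.
\end{defn}

Since $Q^k\ge Q_s^*$, every entry of $Q^k$ is at least $V_s^*$, and $Q^k_a\ge V_s^*+\Delta$ when $a\notin\gA_s^*$.

\begin{thm}[{\cite[Theorem 4.3]{lin}}]\label{thm:main}
Let $\pi^{(0)}\in\ri(\Pi)$, and let $\{A_k\}$ be a non-increasing sequence with $Q_{s,a}(\pi^{(k)})-Q^*_{s,a}\le A_k$ for all $s,a,k$.
\begin{enumerate}
\item Assume $\nabla h$ exists on all of $\Delta(\gA)$, and put $M=\sup_{p\in\Delta(\gA)}\norm{\nabla h(p)}_\infty$. If $\eta_K(\Delta-A_K)>4M$, then $\pi^{(k+1)}\in\Pi^*$, that is, $V(\pi^{(k+1)})=V^*$, for every $k\ge K$.
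\item Assume $h$ has no subgradient at any point of the relative boundary of $\Delta(\gA)$. Then all iterates lie in $\ri(\Pi)$, and for all $k\ge0$, $s\in\gS$, $a\notin\gA_s^*$ and $b\in\gA_s^*$,
\[
\nabla_ah(\pi_s^{(k+1)})-\nabla_bh(\pi_s^{(k+1)})\le\nabla_ah(\pi_s^{(0)})-\nabla_bh(\pi_s^{(0)})-\sum_{i=0}^k\eta_i(\Delta-A_i).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Fix $s$, $a\notin\gA_s^*$ and $b\in\gA_s^*$, and let $G_k=g^k_a-g^k_b$. Since $Q^k_a-Q^k_b\ge\Delta-A_k$, Eq.~\eqref{eq:move} with $(u,v)=(e_a,e_b)$ gives, whenever the gradients exist,
\begin{equation}\label{eq:drop}
p^{k+1}_a>0\quad\Longrightarrow\quad G_k-G_{k+1}\ge\eta_k(\Delta-A_k).
\end{equation}
\begin{enumerate}
\item For $k\ge K$ we have $G_k-G_{k+1}\le4M<\eta_K(\Delta-A_K)\le\eta_k(\Delta-A_k)$. So $p_a^{k+1}=0$ for every $s$ and $a\notin\gA_s^*$, and $\pi^{(k+1)}\in\Pi^*$.
\item A convex function that is finite at a point and has no subgradient there has directional derivative $-\infty$ toward every point in the relative interior of its domain \cite[Theorem 23.3]{rock}. Hence no boundary point solves Eq.~\eqref{eq:pmd}, and all iterates lie in $\ri(\Pi)$. Thus Eq.~\eqref{eq:drop} applies at every step, and summing it gives the claim.\qedhere
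\end{enumerate}
\end{proof}

\begin{remark}
We add two comments on the relation to earlier work.
\begin{itemize}
\item The statement in \cite{lin} also assumes $A_k\to0$, which is not needed. Its second case is printed for the states where all actions are optimal, a misprint for the remaining states. The version above covers every state.
\item The quantity $G_k$ comes from \cite{lin}. There the first case is derived from a description of the normal cone, and the second from a vector recursion with a multiplier. Here both are read from Eq.~\eqref{eq:drop}. For decomposable maps, a similar one-step inequality is derived from the KKT system in \cite[Lemma 3.2(a)]{liwei}.
\end{itemize}
\end{remark}

The first case says nothing about a constant step size $\eta\le4M/\Delta$. This is where earlier proofs need cocoercivity or decomposability. We handle it with the same lemma, taking $u$ only part of the way from $p^{k+1}$ to $e_a$.

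\begin{thm}\label{thm:any}
Let $h$ be continuously differentiable on $\Delta(\gA)$, and let $\pi^{(0)}\in\Pi$ be arbitrary. Define
\[
\omega(t)=\max_{p\in\Delta(\gA),\,a\in\gA}D\big((1-t)p+te_a,\,p\big),\qquad
c=\sup_{0\le t\le1}\left\{t\Delta-\frac{\omega(t)}{\eta_0}\right\}.
\]
Then $c>0$, and $\pi^{(k)}\in\Pi^*$ for every $k>C/c$.
\end{thm}

\begin{proof}
Since $D(u,p)\le\langle\nabla h(u)-\nabla h(p),u-p\rangle$ and $\nabla h$ is uniformly continuous on $\Delta(\gA)$, we have $\omega(t)=o(t)$ as $t\downarrow0$. So $c>0$.

Suppose $\pi^{(k+1)}\notin\Pi^*$. Then $p_a^{k+1}>0$ for some state $s$ and some $a\notin\gA_s^*$. For $t\in[0,1]$, Eq.~\eqref{eq:move-D} with $u=(1-t)p^{k+1}+te_a$ and $v=p^k$ gives
\begin{equation}\label{eq:key}
t\Delta-\delta_s^k\le\langle Q^k,u-p^k\rangle\le\frac{D(u,p^{k+1})}{\eta_k}\le\frac{\omega(t)}{\eta_0},
\end{equation}
where the first step uses $\langle Q^k,u\rangle\ge V_s^*+t\Delta$ and $\langle Q^k,p^k\rangle=V_s^*+\delta_s^k$. Hence $c\le\delta_s^k\le C/(k+1)$ by Proposition~\ref{prop:value}, that is, $k+1\le C/c$.
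\end{proof}

\begin{remark}
Theorem~\ref{thm:any} contains \cite[Theorem 4.5]{lin}, which further assumes a constant step size, the convergence of $Q(\pi^{(k)})$, and the cocoercivity condition
\[
\langle\nabla h(p)-\nabla h(p'),p-p'\rangle\ge\tfrac1L\norm{\nabla h(p)-\nabla h(p')}^2,\qquad p,p'\in\Delta(\gA).
\]
That proof also rests on value convergence. It shows in turn that the suboptimal mass tends to $0$, that $\langle Q^k,p^k-p^{k+1}\rangle\to0$, that $g^{k+1}-g^k\to0$, and that the multipliers eventually separate. Eq.~\eqref{eq:key} replaces these four steps.

If $h$ is also strictly convex, the iterates are constant once they are optimal. Indeed, for $\pi^{(k)}\in\Pi^*$ the point $p^k$ minimizes both terms in Eq.~\eqref{eq:pmd}, and the minimizer is unique. So we also recover the termination statement of \cite[Theorem 3.4]{liwei}, with a different count of steps.
\end{remark}

\subsection{An Example of Euclidean Distance}
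For $h(p)=\frac12\norm{p}_2^2$ and $\eta_k=\eta$, we have $\omega(t)=t^2$ and $\norm{d^0}_\infty\le1$. The choice $t=\min\{1,\eta\Delta/2\}$ gives $c\ge t\Delta/2$. Hence $\pi^{(k)}$ is optimal whenever
\[
k>\frac2\Delta\max\left\{1,\frac2{\eta\Delta}\right\}\left(\frac1{(1-\gamma)^2}+\frac1{\eta(1-\gamma)}\right).
\]
In this case, the fact that a small value error forces the next policy to be optimal was proved by Liu et al.\ \cite{liu} from the projection formula. We do not claim the best count. For small $\eta\Delta$, the bound of \cite[Theorem 3.4]{liwei}, which uses decomposability, is smaller.

\subsection{Application to Other Divergences}
\begin{enumerate}
\item \emph{KL divergence.} The map $h(p)=\sum_ap_a\ln p_a$ falls under the second case of Theorem~\ref{thm:main}, and Proposition~\ref{prop:value} allows $A_k=\gamma C/(k+1)$. Starting from the uniform policy with $\eta_k=\eta$, we get
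\[
\pi_{s,a}^{(k)}\le\exp\big(-k\eta\Delta+\eta\gamma C(1+\ln k)\big),\qquad a\notin\gA_s^*,\ k\ge1,
\]
which is the linear rate found in \cite{khod,lin}.

\item \emph{H\"older gradients.} If $\nabla h$ is H\"older continuous on $\Delta(\gA)$ with exponent $\beta\in(0,1]$, then $\omega(t)\le Bt^{1+\beta}$ for some $B>0$. The choice $t=\min\{1,(\eta_0\Delta/(2B))^{1/\beta}\}$ again gives $c\ge t\Delta/2$, so $\pi^{(k)}$ is optimal whenever
\[
k>\frac{2C}{\Delta}\max\left\{1,\left(\frac{2B}{\eta_0\Delta}\right)^{1/\beta}\right\}.
\]
This covers the Tsallis divergence of index $q>1$, with $\beta=\min\{1,q-1\}$.

\item \emph{Squared $\ell_q$ norm.} For $h(p)=\frac12\norm{p}_q^2$ with $1<q<2$, we have $\nabla_ah(p)=\norm{p}_q^{2-q}(p_a)^{q-1}$ on $\Delta(\gA)$, so the previous item applies with $\beta=q-1$. This map is not decomposable. Its gradient is not Lipschitz near $p_a=0$, and so is not cocoercive. The constant step size results of \cite{lin,liwei} therefore do not cover it.
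\end{enumerate}

\begin{table}[ht]
\centering
\small
\begin{tabular}{llcl}
\toprule
Proof & Mirror map ($C^1$ on the simplex) & Explicit count & Tools besides value convergence\\
\midrule
\cite{lin} & cocoercive gradient & no & normal cone, three successive limits\\
\cite{liu} & Euclidean & yes & projection formula\\
\cite{liwei} & decomposable, Legendre & yes & KKT system, dual gap growth, invariance\\
Theorem~\ref{thm:any} & any & yes & one use of Lemma~\ref{lem:move}\\
\bottomrule
\end{tabular}
\caption{Proofs of finite-step convergence under an arbitrary constant step size.}
\end{table}

\begin{thebibliography}{99}
\bibitem{chen} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{khod} S.~Khodadadian, P.~R. Jhunjhunwala, S.~M. Varma, and S.~T. Maguluri. On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424, 2021.

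\bibitem{lan} G.~Lan. Policy mirror descent for reinforcement learning: Linear convergence, new sampling complexity, and generalized problem classes. \emph{Mathematical Programming}, 198(1):1059--1106, 2023.

\bibitem{liwei} W.~Li and K.~Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626, 2026.

\bibitem{liwei2} W.~Li and K.~Wei. Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample. arXiv:2610.19853, 2026.

\bibitem{hpmd} Y.~Li, T.~Zhao, and G.~Lan. Homotopic policy mirror descent: Policy convergence, implicit regularization, and improved sample complexity. arXiv:2201.09457, 2022.

\bibitem{lin} D.~Lin and Z.~Zhang. On the convergence of policy in unregularized policy mirror descent. arXiv:2205.08176, 2022.

\bibitem{liu} J.~Liu, W.~Li, D.~Lin, K.~Wei, and Z.~Zhang. On the convergence of projected policy gradient for any constant step sizes. \emph{Journal of Machine Learning Research}, 26:1--35, 2025.

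\bibitem{puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{xiao} L.~Xiao. On the convergence rates of policy gradient methods. \emph{Journal of Machine Learning Research}, 23(282):1--36, 2022.
\end{thebibliography}
\end{document}
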